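\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ch}{\hat{C}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Bandit Linear Control with Optimal Dependence\\ on the Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a known linear system with bandit feedback on adversarial, strongly convex and smooth costs. Regret of order $\sqrt{T}$ is known to be achievable, but existing bounds carry large powers of the dimensions and of the inverse stability margin $1/\gamma$. We determine this dependence. With $d$ states, $k\le d$ inputs, well-conditioned costs and $T\ge\mathrm{poly}(d)/\gamma$, the minimax regret in units of the cost range is $\sqrt{dk\min\{d,k/\gamma\}\,T/\gamma}$, up to logarithmic factors. The upper bound allows adversarial disturbances, and a polynomial-time version of the algorithm loses only a factor $\tilde O(\sqrt d)$. The main tool is an exploration signal whose correlation over time is chosen by optimal experimental design.
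\end{abstract}

\section{Introduction}

A learner who sees only the cost of her own decisions must experiment in order to improve. When the decisions drive a dynamical system, experiments are slow: an input takes time to move the state, and its effect is mixed with those of many other inputs. The simplest continuous model in which to ask what this costs is linear control,
\begin{equation}\label{eq:dyn}
x_{t+1}=A_\star x_t+B_\star u_t+w_t ,
\end{equation}
with state $x_t\in\R^d$, input $u_t\in\R^k$ and disturbance $w_t$. The time scale of the system is $1/\gamma$, where $\gamma$ is the stability margin of the controllers under consideration. This scale is often long. For example, sampling a physical system twice as often roughly halves $\gamma$.

Cassel and Koren~\cite{CK} studied this problem with adversarial costs $c_t$, of which the learner sees only the value $c_t(x_t,u_t)$. Their main theorem assumes $\alpha$-strongly convex and $\beta$-smooth costs, and independent disturbances with $\|w_t\|\le W$ and $\E[w_tw_t\tp]\succeq\sigma^2I$. Let $\Ch$ bound the costs in the region where the system operates. Suppressing the other stability constants, the leading term of their regret bound is
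\begin{equation}\label{eq:old}
\tilde O\Big(\Ch\,\frac{dk}{\gamma^{9/2}}\,\frac W\sigma\sqrt{\frac\beta\alpha\,T}\Big),
\qquad\text{where necessarily } \frac W\sigma\ge\sqrt d .
\end{equation}
Sun and Lu~\cite{SL} later obtained the rate $\sqrt T$ for adversarial disturbances. This rate is optimal because it is already optimal without a state~\cite{Shamir}. That argument says nothing about the price of the dynamics.

\paragraph{Contributions.}
We give an algorithm for adversarial disturbances whose leading regret term is
\begin{equation}\label{eq:new}
\tilde O\Big(\Ch\sqrt{\frac{dk\,\min\{d+k,\;k/\gamma\}}{\gamma}\cdot\frac\beta\alpha\,T}\Big).
\end{equation}
For $k\le d$ we prove a lower bound that matches \eqref{eq:new} in $d$, $k$, $\gamma$ and $T$ simultaneously. The algorithm behind \eqref{eq:new} takes time exponential in $dk$. A polynomial-time version has regret larger by $\tilde O(\sqrt d)$. It is therefore still optimal in $\gamma$ and $T$, replacing $\gamma^{-9/2}$ in \eqref{eq:old} by $\gamma^{-1/2}$, and its dependence on the dimensions is no worse than in \eqref{eq:old}. If the costs grow quadratically, as in~\cite{CK}, then $\Ch$ itself depends on $\gamma$. Our algorithm operates in a smaller region, and the total dependence improves from $\gamma^{-17/2}$ to the optimal $\gamma^{-5/2}$.

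The main idea concerns exploration. We leave the policy parameters unperturbed and add Gaussian noise to the input. White noise is a poor choice. In the system $x_{t+1}=(1-\gamma)x_t+\gamma u_t$, a constant unit input moves the state by $1$, whereas white noise of the same power moves it by about $\sqrt\gamma$. We instead choose the correlations of the noise by a log-determinant program. For every system, the resulting signal explores each direction in proportion to how far any input can move the system along it. The only remaining loss is that the observations are correlated over about $1/\gamma$ rounds. The lower bound shows that an adversary can force this loss on all the directions at once.

Two questions remain open. We do not know whether the extra $\sqrt d$ is needed in polynomial time. Also, our lower bound holds in the stochastic model of~\cite{CK} only when $\sigma$ decreases with $T$. Thus \eqref{eq:new} is optimal among bounds that do not depend on $\sigma$, and we make no optimality claim for fixed $\sigma$ as $T\to\infty$.

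\paragraph{Related work.}
Bandit control was introduced in~\cite{CK,GHH}. For quadratic costs, $\tilde O(\sqrt T)$ regret was obtained with semi-adversarial noise in~\cite{SNH} and with adversarial noise in~\cite{SSNH}, before the general result of~\cite{SL}. These three papers allow partial observation of the state, which we do not. They perturb all $dkH$ parameters of a policy with memory $H\approx1/\gamma$, and do not optimize the dependence on $\gamma$. The algorithm of~\cite{SL} also keeps the occasional-update reduction of~\cite{CK}, which alone costs a factor $H$. Exploration by white noise in the input was used by Ghai et al.~\cite{Ghai} to improve the dimension dependence at slower rates in $T$.

The role of $\gamma$ is better understood under full information~\cite{KDK,BBDH,Xu}. Closest to us is Xu~\cite{Xu}, who shows that exponential weights over a net of feedback gains has regret $O(dk\log T)$ for strongly convex costs, with no further polynomial dependence on the comparator's margin beyond the Lipschitz constant. Our inefficient variant uses such a net. Disturbance-action policies are due to~\cite{ABHKS}, and measuring curvature along the realized trajectory is an idea of Simchowitz~\cite{Sim}.

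Several other tools are borrowed. The design is an instance of the Kiefer--Wolfowitz principle~\cite{KW}, familiar from input design for system identification~\cite{Mehra} and from linear bandits~\cite{BCK}. Our base learner combines the quadratic surrogates of MetaGrad~\cite{EK} with Component Hedge~\cite{KWK}. Its efficient form resembles context-tree prediction~\cite{KSZ}, applied to frequencies, and uses the dyadic expansion behind the fast multipole method~\cite{GR}. Delays are handled by interleaving~\cite{WO}. The lower bound combines the hypercube of Shamir~\cite{Shamir} with cost offsets that are correlated over time, as in~\cite{CDS,DDKP}.

\section{Preliminaries}

\subsection{Problem Setup}

The matrices $A_\star,B_\star$ in \eqref{eq:dyn} and the horizon $T\ge2$ are known, and $x_1=0$. Write $z_t=(x_t,u_t)$. An oblivious adversary fixes the costs $c_t:\R^{d+k}\to\R$ and the disturbances $w_t$. In round $t$ the learner picks $u_t$ and then sees $c_t(z_t)$ and $x_{t+1}$, from which she recovers $w_t$. Let $z^K$ be the trajectory of the controller $u_t=-Kx_t$, and let $A_K=A_\star-B_\star K$.

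\begin{definition}[\cite{Cohen,AHS}]
Let $\kappa\ge1$ and $0<\gamma\le1$. A controller $K$ is \emph{diagonal $(\kappa,\gamma)$-strongly stable} if $A_K=R\Lambda R^{-1}$ for complex matrices $R,\Lambda$ such that $\Lambda$ is diagonal, $\|\Lambda\|\le1-\gamma$, and $\|K\|,\|R\|,\|R^{-1}\|\le\kappa$.
\end{definition}

With $\K$ the set of these controllers, the regret is
\[
\mathcal R(T)=\sup_{K\in\K}\ \E\sum_{t=1}^T\big(c_t(z_t)-c_t(z^K_t)\big).
\]
Random disturbances that are independent of the learner are covered by conditioning on them.

\paragraph{Assumptions.}
The learner is given some $K_0\in\K$, the values $\kappa,\gamma$, and the constants below.
\begin{enumerate}[nosep]
\item (System) $\|B_\star\|\le\kappa_B$, where $\kappa_B\ge1$.
\item (Disturbances) $\|w_t\|\le W$.
\item (Cost range) $|c_t(z)|\le\Ch$ whenever $\|z\|\le D:=16\kappa^3W/\gamma$.
\item (Curvature) Each $c_t$ is $\alpha$-strongly convex and $\beta$-smooth.
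\end{enumerate}
These are implied by the assumptions of~\cite{CK}, where the costs are bounded on a larger ball. Put $G=4\Ch/D$. Convexity and the inequality $c_t(z)+c_t(-z)\ge2c_t(0)+\alpha\|z\|^2$ give
\begin{equation}\label{eq:grad}
\|\nabla c_t(z)\|\le G\ \text{ if }\|z\|\le \tfrac12D,\qquad
\|\nabla c_t(z)\|\le 2G\ \text{ if }\|z\|\le\tfrac34D,\qquad \alpha D\le G .
\end{equation}
From here on $O(\cdot)$ hides only absolute constants, and $\iota=\log(2d\kappa\kappa_BT/\gamma)$.

\subsection{Disturbance-Action Policies}

A filter $F$ is a sequence of matrices $F^{[i]}$. It acts on signals by $(F*v)_t=\sum_iF^{[i]}v_{t-i}$. Let $\|F\|_1=\sum_i\|F^{[i]}\|$ and $\|v\|_2^2=\sum_t\|v_t\|^2$. We set $w_t=0$ outside $1\le t\le T$.

If the learner plays $u_t=-K_0x_t+v_t$, then $z=z^{K_0}+\Phi_\infty*v$. A controller $K$ has trajectory $z^K=\Xi_K*w$ and corresponds to $v=M_{K,\infty}*w$. Here $\Phi_\infty^{[0]}=\binom0I$, the other two filters vanish at lag $0$, and for $i\ge1$,
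\[
\Phi_\infty^{[i]}=\binom{I}{-K_0}A_{K_0}^{i-1}B_\star,\qquad
\Xi_K^{[i]}=\binom I{-K}A_K^{i-1},\qquad
M_{K,\infty}^{[i]}=(K_0-K)A_K^{i-1}.
\]
In particular $\Phi_\infty*M_{K,\infty}=\Xi_K-\Xi_{K_0}$. For $K\in\K$ we have $\|\Xi_K\|_1\le\sqrt2\kappa^3/\gamma$, so $\|z^K_t\|\le D/8$. Set
\[
H=\Big\lceil\frac1\gamma\Big(2\kappa^6+\log\frac{9\kappa^6\kappa_BT^5}{\gamma^2}\Big)\Big\rceil,
\qquad \rho=\frac{3\kappa^3}\gamma,\qquad \varepsilon=T^{-5}.
\]
Let $\Phi$ be $\Phi_\infty$ restricted to lags $0,\dots,H-1$, and let $M_K$ be $M_{K,\infty}$ restricted to lags $1,\dots,H$. The learner uses policies from the convex set
\[
\M=\big\{M=(M^{[1]},\dots,M^{[H]})\in(\R^{k\times d})^H:\ \|\Phi*M\|_1\le\rho\big\}.
\]
Since $v_t=(K_0\ \ I)(\Phi*v)_t$, and the same holds for $\Phi_\infty$, we have
\begin{equation}\label{eq:inv}
\|v_t\|\le\sqrt2\kappa\min\big\{\|(\Phi*v)_t\|,\ \|(\Phi_\infty*v)_t\|\big\}.
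\end{equation}
Every $(\Phi*v)_t$ lies in the subspace $\mathcal Z=\sum_{i<H}\operatorname{range}\Phi^{[i]}$. Its dimension is
\[
m=\dim\mathcal Z\le\min\{d+k,\,kH\}.
\]
The following routine estimates are proved in Appendix~\ref{app:trunc}.

\begin{lemma}\label{lem:trunc}
For $K\in\K$, each of the quantities
\[
\sqrt2\kappa\|\Phi_\infty-\Phi\|_1,\qquad
\|\Phi_\infty\|_1\|M_{K,\infty}-M_K\|_1,\qquad
\|\Phi*M_K-(\Xi_K-\Xi_{K_0})\|_1
\]
is at most $\varepsilon$. Moreover $M_K\in\M$ and $\|\Phi_\infty\|_1\le3\kappa^3\kappa_B/\gamma$.
\end{lemma}

\subsection{Dictionaries}\label{sec:dict}

The set $\M$ has dimension $dkH$, and a learner that pays for this dimension loses another factor $\sqrt H$. We only need to compete with the filters $M_K$, which have short descriptions.

Let $P$ be a power of two with $2H\le P\le3T$, and let $\Omega$ be the set of $P$-th roots of unity. A \emph{circular filter} is a map $V:\mathbb Z_P\to\mathbb C^{k\times d}$. Circular filters form a real vector space that contains $\M$. Write $\widehat V(\omega)=\sum_iV^{[i]}\omega^{-i}$ for $\omega\in\Omega$. For $I\subseteq\Omega$, let $V|_I$ be the filter whose transform equals $\widehat V$ on $I$ and $0$ elsewhere. Define
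\[
\|V\|_\infty=\frac1\rho\max_{\omega\in\Omega}\|\widehat\Phi(\omega)\widehat V(\omega)\|,\qquad
|V|^2=\frac1{Pd\rho^2}\sum_{\omega\in\Omega}\|\widehat\Phi(\omega)\widehat V(\omega)\|_F^2 .
\]
Both are norms, because $\widehat\Phi(\omega)$ has the left inverse $(K_0\ \ I)$. They satisfy $|V|\le\|V\|_\infty\le\sqrt{Pd}\,|V|$, and $\|M\|_\infty\le1$ on $\M$.

\begin{definition}\label{def:dict}
A \emph{dictionary} is a finite set $\D$ of experts. Expert $a$ has a nonempty band $I_a\subseteq\Omega$ and an affine space $\mathcal V_a$ of circular filters with $V=V|_{I_a}$. This space has real dimension at most $q$ and meets the unit ball of $\|\cdot\|_\infty$. The dictionary has \emph{complexity at most $n$} if there is a number $s$ with
\[
s\log|\D|+sq\log(1+TPd)+6\le n
\]
such that the following holds. For every $K\in\K$ there are at most $s$ experts whose bands partition $\Omega$, and filters $V_a\in\mathcal V_a$ for these experts, with $\|\sum_aV_a-M_K\|_\infty\le1/T$.
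\end{definition}

\begin{lemma}\label{lem:dict}
There is an absolute constant $c_1$ such that, for every $P$ as above, there exist
\begin{enumerate}[nosep,label=(\roman*)]
\item a dictionary of complexity at most $n=c_1dk\iota$;
\item an explicit dictionary of complexity at most $n=c_1d^2k\iota^3$, with $|\D|\le6T$ and $q=O(dk\iota)$.
\end{enumerate}
\end{lemma}

The first is a net of $\K$. The second consists of polynomials on dyadic arcs. See Appendix~\ref{app:dict} for the proof.

\section{Algorithm and Main Results}

Our main result is the following guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
Let $n$ be as in either part of Lemma~\ref{lem:dict}, and let $c_0$ be a large enough absolute constant. If $T\ge4(\beta/\alpha)mnH$, run Algorithm~\ref{alg:main} with the corresponding dictionary and
\begin{gather*}
r^2=\min\Big\{\Ch\sqrt{\frac{nH}{\alpha\beta mT}},\ \frac{D^2}{c_0m\log T}\Big\},\qquad
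L=\max\Big\{4H,\ \Big\lceil\frac{\alpha D}G\sqrt{\frac{HT}n}\Big\rceil\Big\},\\
\nu=108\big(H\Ch^2/r^2+LG^2\big),\qquad P=2^{\lceil\log_2(L+2H)\rceil}.
\end{gather*}
Otherwise play $K_0$. Then
\[
\mathcal R(T)=O\Big(\Ch\sqrt{\frac\beta\alpha\,mnHT}+\frac{\Ch^2}{\alpha D^2}\,mnH\log T\Big).
\]
With the second dictionary, the running time is polynomial in $d,k,T$ and $\iota$.
\end{theorem}

Since $H=O((\kappa^6+\iota)/\gamma)$, the first term gives \eqref{eq:new} for the first dictionary. The second term is polylogarithmic in $T$. The computation consists of linear algebra and explicit convex programs. As is usual for projection steps, we treat these programs as solved exactly.

The matching lower bound fixes every constant other than $d,k,\gamma$ and $T$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c'>0$ such that the following holds. Let $d\ge3$, $k\le d$, $\gamma\le1/4$ and $T\ge c'd^6/\gamma$. Let $\kappa=\kappa_B=2$, $W=\alpha=\beta=1$ and $\Ch=D^2$. There is a system with $0\in\K$ on which every algorithm, for some quadratic costs and disturbances satisfying the assumptions, has
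\[
\mathcal R(T)\ge c\,\Ch\sqrt{\frac{dk\min\{d,k/\gamma\}\,T}{\gamma\log T}} .
\]
For any $0\le\sigma^2\le c/(d\sqrt{\gamma T\log T})$, the disturbances can be taken to be independent, though not centered, with $\E[w_tw_t\tp]\succeq\sigma^2I$. For $\sigma=0$ they are deterministic.
\end{theorem}

For these parameters $\Ch=(128/\gamma)^2$, so the two theorems show that the minimax regret is
\[
\tilde\Theta\Big(\min\big\{d\sqrt k\,\gamma^{-5/2},\ k\sqrt d\,\gamma^{-3}\big\}\sqrt T\Big).
\]
We prove Theorem~\ref{thm:upper} in Section~\ref{sec:analysis} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. The algorithm has three parts.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Long epochs.} Time is divided into $N=\lceil T/L\rceil$ epochs of length $L$, and $j(t)$ is the epoch of round $t$. Let $w^j$ be $w$ restricted to epoch $j$. The policy $M_j$ responds to $w^j$, even after the epoch has ended. The response $\Phi*M_j*w^j$ is supported on the window $\mathcal W_j=\{(j-1)L+1,\dots,jL+2H\}$.

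\item \emph{Designed exploration.} The learner adds $r\,\Gamma*\xi$ to her input. Here $\xi$ is Gaussian white noise, with $\xi_t=0$ for $t\le0$. The filter $\Gamma$ and the covariance $\Sigma$ that it induces are constructed in Section~\ref{sec:design}.

\item \emph{Delayed updates.} Index rounds modulo $P$, and let $Y_j(V)$ be the circular convolution of $\Phi$, $V$ and $w^j$. For $V\in\M-\M$ it agrees with $\Phi*V*w^j$ on $\mathcal W_j$. Let $\mathcal T_j=\mathcal W_j\cap[2H,T]$, and let $\hat c_t\in\{\pm\Ch\}$ be a random rounding of the observed cost. The feedback for epoch $j$ is the pair
\begin{equation}\label{eq:est}
\hat g_j(V)=\frac1r\sum_{t\in\mathcal T_j}\hat c_t\,\ip{\Sigma^+\zeta_t}{\operatorname{Re}Y_j(V)_t},\qquad
Q_j(V)=\|Y_j(V)\|_2^2,
\end{equation}
where $\zeta=\Phi*\Gamma*\xi$ and $\Sigma^+$ is the pseudoinverse. Consecutive windows overlap, so three copies of a base algorithm (Section~\ref{sec:base}) take turns.
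\end{enumerate}

\begin{algorithm}[ht]
\caption{Bandit control with designed exploration}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} controller $K_0$, dictionary $\D$, design $(\Gamma,\Sigma)$, parameters $r,L,\nu,P$.
\State Start three copies of the base algorithm, numbered $0,1,2$.
\For{$j=1,\dots,N$}
  \State Receive $M_j\in\M$ from copy $j\bmod3$.
  \For{each round $t$ of epoch $j$}
    \State Draw $\xi_t\sim\mathcal N(0,I_{kH})$ and $\upsilon_t\sim\mathrm{Uniform}[-\Ch,\Ch]$.
    \State Play $u_t=-K_0x_t+v_t$, where $v_t=\sum_{i=1}^HM_{j(t-i)}^{[i]}w_{t-i}+r(\Gamma*\xi)_t$.
    \State Record $w_t$ and $\hat c_t=\Ch\sign(c_t(z_t)-\upsilon_t)$.
  \EndFor
  \If{$j\ge2$}
    \State Send $(\hat g_{j-1},Q_{j-1})$ to copy $(j-1)\bmod3$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Exploration by Optimal Design}

This section constructs the exploration signal and shows that the estimates \eqref{eq:est} meet the needs of the base algorithm. We assume throughout that $T\ge4(\beta/\alpha)mnH$. Then $T\ge8$, each of $\beta/\alpha$, $m$ and $L$ is at most $T$, and $P\le3T$. Also $r^2m\le D^2$, and $\beta D\le TG$ by \eqref{eq:grad}.

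\subsection{Setup}

It is convenient to work with a system of finite memory. The \emph{truncated run} is Algorithm~\ref{alg:main} with the same disturbances, but with $c_t(z_t)$ replaced by $c_t(\tilde z_t)$, where
\[
\tilde z=z^{K_0}+\Phi*v=\bar z+r\zeta,\qquad \bar z=z^{K_0}+\sum_j\Phi*M_j*w^j .
\]
Each round lies in at most two windows, and $\rho W=3D/16$. Hence
\begin{equation}\label{eq:nominal}
\|\bar z_t\|\le D/8+2\rho W=D/2 .
\end{equation}
Because the feedback is rounded, the two runs make exactly the same choices with high probability. Appendix~\ref{app:trunc} uses this to prove the next lemma.

\begin{lemma}\label{lem:couple}
The expected total costs of the actual run and the truncated run differ by $O(\Ch)$.
\end{lemma}

\subsection{Base Algorithm}\label{sec:base}

The base algorithm plays at most $T$ steps. In step $j$ it outputs $M_j\in\M$. It then receives a random real linear functional $\hat g_j$ and a deterministic positive semidefinite quadratic form $Q_j$, both defined on circular filters. Let $(\F_j)$ be a filtration for which $\hat g_j$ is $\F_{j+1}$-measurable, and put $g_j=\E[\hat g_j\mid\F_j]$. We require, for every $V$:
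\begin{enumerate}[nosep,label=(\alph*)]
\item $Q_j(V)=\sum_{\omega\in\Omega}Q_j(V|_{\{\omega\}})$ and $\alpha^2Q_j(V)\le\frac\nu4\|V\|_\infty^2$;
\item $g_j(V)^2\le\nu Q_j(V)$ and $\E[e^{\hat g_j(V)-g_j(V)}\mid\F_j]\le e^{\nu Q_j(V)}$.
\end{enumerate}

\begin{lemma}\label{lem:base}
Given a dictionary of complexity at most $n$, there is a deterministic algorithm that, under (a) and (b), guarantees for every $K\in\K$
\[
\E\sum_j\Big(g_j(M_j-M_K)-\frac\alpha2Q_j(M_j-M_K)\Big)\le\frac{8\nu n}\alpha .
\]
Each step solves one convex program of size polynomial in $|\D|,d,k,P$.
\end{lemma}

The proof is in Appendix~\ref{app:base}. The regret is governed by $\nu$, which compares the variance of the estimate with the curvature $Q_j$. The design is chosen to make this ratio small.

\subsection{The Design}\label{sec:design}

For a signal $y$, write $\|y\|_{\Sigma^+}^2=\sum_ty_t\tp\Sigma^+y_t$.

\begin{lemma}\label{lem:design}
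One convex program yields matrices $\Gamma^{[0]},\dots,\Gamma^{[H-1]}\in\R^{k\times kH}$ such that
$\Sigma=\sum_i(\Phi*\Gamma)^{[i]}\big((\Phi*\Gamma)^{[i]}\big)\tp$
has range $\mathcal Z$ and trace $m$, and
\begin{equation}\label{eq:design}
\|\Phi*\delta\|_{\Sigma^+}^2\le27\,\|\Phi*\delta\|_2^2
\end{equation}
for every finitely supported $\delta:\mathbb Z\to\R^k$. The same inequality holds for circular convolution on $\mathbb Z_P$.
\end{lemma}

The constant in \eqref{eq:design} does not depend on the system. For white noise of constant power in the example of the introduction, it would be of order $1/\gamma$.

\begin{proof}
\emph{Short inputs.} Identify inputs supported on $\{0,\dots,H-1\}$ with $\R^{kH}$, and write $(\Phi*\delta)_t=E_t\delta$. For $S\succeq0$ let $\mathcal G(S)=\sum_tE_tSE_t\tp$. Choose $S$ to maximize the concave function
\[
\log\det\nolimits_{\mathcal Z}\mathcal G(S)-\tr\mathcal G(S),
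\]
where the determinant is taken on $\mathcal Z$. The value at $S=I$ is finite, and $\tr\mathcal G(S)\ge\tr S/(2\kappa^2)$ by \eqref{eq:inv}. So a maximizer exists, and $\mathcal G(S)$ has range $\mathcal Z$. Let the $\Gamma^{[i]}$ be the block rows of $S^{1/2}$. Then $\Sigma=\mathcal G(S)$. Optimality under rescaling of $S$ gives $\tr\Sigma=m$. Optimality in the direction $\delta\delta\tp$ gives
\begin{equation}\label{eq:short}
\|\Phi*\delta\|_{\Sigma^+}^2\le\|\Phi*\delta\|_2^2 .
\end{equation}
By time invariance, \eqref{eq:short} holds for every input supported on $H$ consecutive rounds.

\emph{Long inputs.} For each $s\in\mathbb Z$, let $\delta^s$ be $\delta$ restricted to $[s,s+H)$. Then $\delta=\frac1H\sum_s\delta^s$. At any given time, at most $2H$ of the signals $\Phi*\delta^s$ are nonzero. Cauchy--Schwarz and \eqref{eq:short} give
\begin{equation}\label{eq:slide}
\|\Phi*\delta\|^2_{\Sigma^+}\le\frac2H\sum_s\|\Phi*\delta^s\|_2^2 .
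\end{equation}
Let $y=\Phi_\infty*\delta$, and let $x_s$ be the state component of $y_s$. Let $f^s$ be the free response from that state, that is, $f^s_t=\binom I{-K_0}A_{K_0}^{t-s}x_s$ for $t\ge s$ and $f^s_t=0$ for $t<s$. Switching off the input from time $s$ onward produces the trajectory $y\mathbf 1_{(-\infty,s)}+f^s$. Therefore
\[
\Phi_\infty*\delta^s=y\mathbf 1_{[s,s+H)}+f^{s+H}-f^s .
\]
Strong stability gives $\|f^s\|_2^2\le(2\kappa^6/\gamma)\|x_s\|^2\le H\|y_s\|^2$. Summing over $s$,
\[
\sum_s\|\Phi_\infty*\delta^s\|_2^2\le3(H+H+H)\|y\|_2^2=9H\|\Phi_\infty*\delta\|_2^2 .
\]
By \eqref{eq:inv} and Lemma~\ref{lem:trunc}, the norms $\|\Phi*v\|_2$ and $\|\Phi_\infty*v\|_2$ are within a factor $1+\varepsilon\le1.1$ of each other for every $v$. Thus \eqref{eq:slide} yields \eqref{eq:design}, since $18\cdot1.1^4\le27$.

For a signal on $\mathbb Z_P$, apply \eqref{eq:design} to $\ell$ consecutive periods, divide by $\ell$, and let $\ell\to\infty$.
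\end{proof}

It follows that $\zeta_t$ is a centered Gaussian vector determined by $\xi_{t-2H+2},\dots,\xi_t$. Its covariance is at most $\Sigma$ for all $t$, and equals $\Sigma$ for $t\ge2H$.

\subsection{The Estimator}

Let $\F_j$ be generated by the pairs $(\xi_t,\upsilon_t)$ with $t\le(j-1)L-2H$, and write $\E_j=\E[\,\cdot\mid\F_j]$. The estimate $\hat g_i$ uses randomness up to time $iL+2H$. Since $L\ge4H$, it is $\F_j$-measurable whenever $i\le j-2$. The interleaving therefore makes $M_1,\dots,M_{j+1}$ all $\F_j$-measurable. Hence so is $\bar z_t$ for $t\in\mathcal T_j$, whereas $\zeta_t$ and $\upsilon_t$ for these $t$ are independent of $\F_j$.

\begin{lemma}\label{lem:est}
In the truncated run, $\hat g_j$ and $Q_j$ satisfy (a) and (b), and $\E\|\nabla c_t(\tilde z_t)\|\le3G$ for all $t$. Moreover, for every $V$, with $y=\operatorname{Re}Y_j(V)$,
\begin{equation}\label{eq:bias}
\Big|g_j(V)-\sum_{t\in\mathcal T_j}\ip{\E_j\nabla c_t(\tilde z_t)}{y_t}\Big|\le\frac{8G}T\sqrt{LQ_j(V)} .
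\end{equation}
\end{lemma}

\begin{proof}
By Parseval's identity,
\begin{equation}\label{eq:parseval}
Q_j(V)=\frac1P\sum_{\omega\in\Omega}\big\|\widehat\Phi(\omega)\widehat V(\omega)\widehat{w^j}(\omega)\big\|^2\le L(\rho W)^2\|V\|_\infty^2 .
\end{equation}
This gives (a), because $\alpha\rho W\le G$. Next, $y$ is the circular convolution of $\Phi$ with a real signal. So $y_t\in\mathcal Z$, and Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:ynorm}
\|y\|_2^2\le Q_j(V),\qquad \|y\|_{\Sigma^+}^2\le27\,Q_j(V).
\end{equation}

\emph{Tails.} As $\tr\Sigma=m$, Jensen's inequality gives $\E e^{\|\zeta_t\|^2/(4m)}\le\sqrt2$ and $\E\|\zeta_t\|^8\le105m^4$. The event $B_t=\{r\|\zeta_t\|>D/4\}$ thus has probability at most $\sqrt2\,T^{-c_0/64}$. Outside $B_t$ we have $|c_t(\tilde z_t)|\le\Ch$ and $\|\nabla c_t(\tilde z_t)\|\le2G$, by \eqref{eq:grad} and \eqref{eq:nominal}. On the segment from $\bar z_t$ to $\tilde z_t$, smoothness always bounds the gradient by $G(1+T\|\zeta_t\|)$. If $\clip$ denotes projection onto $[-\Ch,\Ch]$, then
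\[
|c_t(\tilde z_t)-\clip c_t(\tilde z_t)|\le|c_t(\tilde z_t)-c_t(\bar z_t)|\mathbf 1_{B_t}\le rG(1+T\|\zeta_t\|)\|\zeta_t\|\mathbf 1_{B_t}.
\]
Since $m\le T$, Cauchy--Schwarz shows that for a large enough absolute $c_0$,
\begin{equation}\label{eq:tails}
\E\|\nabla c_t(\tilde z_t)\|\le3G,\qquad
\E\big(c_t(\tilde z_t)-\clip c_t(\tilde z_t)\big)^2\le(rG/T)^2 .
\end{equation}
The pointwise bounds involve only $\zeta_t$, so \eqref{eq:tails} also holds with $\E_j$ for $t\in\mathcal T_j$.

\emph{Mean.} For $t\in\mathcal T_j$, the variable $\ip{\Sigma^+\zeta_t}{y_t}$ is centered Gaussian with variance $y_t\tp\Sigma^+y_t$. Gaussian integration by parts and $y_t\in\mathcal Z$ give
\[
\frac1r\E_j\big[c_t(\tilde z_t)\ip{\Sigma^+\zeta_t}{y_t}\big]=\ip{\E_j\nabla c_t(\tilde z_t)}{y_t}.
\]
Averaging $\hat c_t$ over $\upsilon_t$ gives $\clip c_t(\tilde z_t)$. By \eqref{eq:tails}, using $\hat c_t$ in place of $c_t(\tilde z_t)$ changes the left side by at most $(G/T)(y_t\tp\Sigma^+y_t)^{1/2}$. Summing over the at most $2L$ rounds of $\mathcal T_j$ and using \eqref{eq:ynorm} proves \eqref{eq:bias}. Consequently $|g_j(V)|\le(3\sqrt2+8/T)G\sqrt{LQ_j(V)}$, which gives the first part of (b).

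\emph{Fluctuations.} Condition on $\F_j$, and let $X_t$ be the term of round $t$ in $\hat g_j(V)$. Since $|\hat c_t|=\Ch$, the variable $|X_t|$ is the absolute value of a centered Gaussian with variance $\sigma_t^2=\Ch^2y_t\tp\Sigma^+y_t/r^2$. For an independent copy $X_t'$ and any real $\lambda$,
\[
\E_je^{\lambda(X_t-\E_jX_t)}\le\E_j\cosh(\lambda(X_t-X_t'))\le\E_j\cosh(2\lambda X_t)=e^{2\lambda^2\sigma_t^2}.
\]
Within each residue class modulo $2H$ the $X_t$ are independent. H\"older's inequality over the $2H$ classes, with $\lambda=2H$, gives
\[
\E_je^{\hat g_j(V)-g_j(V)}\le\exp\Big(4H\sum_t\sigma_t^2\Big)\le\exp\Big(\frac{108H\Ch^2}{r^2}Q_j(V)\Big),
\]
where the last step uses \eqref{eq:ynorm}. This is the second part of (b).
\end{proof}

\section{Analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<4(\beta/\alpha)mnH$, then $K_0$ has regret at most $2\Ch T$, which is within the bound. Otherwise, by Lemma~\ref{lem:couple}, it suffices to analyze the truncated run. Fix $K\in\K$ and define
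\[
z^\star=z^{K_0}+\Phi*M_K*w,\qquad y^j=\Phi*(M_j-M_K)*w^j,\qquad \Delta=\bar z-z^\star=\sum_jy^j .
\]
Then $\|y^j_t\|\le2\rho W\le D/2$ and $\|\Delta_t\|\le D$. Lemma~\ref{lem:trunc} gives $\|z^\star_t-z^K_t\|\le\varepsilon W$.

We compare the learner with $z^\star$ perturbed by the same exploration signal. By strong convexity,
\[
c_t(\tilde z_t)-c_t(z^\star_t+r\zeta_t)\le\ip{\nabla c_t(\tilde z_t)}{\Delta_t}-\frac\alpha2\|\Delta_t\|^2 .
\]
Since $z_t^\star$ is deterministic and $\zeta_t$ is centered, smoothness and \eqref{eq:grad} give
\[
\E\,c_t(z_t^\star+r\zeta_t)\le c_t(z^K_t)+G\varepsilon W+\tfrac12\beta r^2m .
\]

Consider first the linear terms. The rounds $t<2H$ contribute at most $6HGD$ in expectation, by Lemma~\ref{lem:est}. The other rounds contribute $\sum_j\sum_{t\in\mathcal T_j}\ip{\nabla c_t(\tilde z_t)}{y^j_t}$. Apply \eqref{eq:bias} to the $\F_j$-measurable filter $V=M_j-M_K$, for which $Q_j(V)\le LD^2/4$ by \eqref{eq:parseval}. The error is at most $4GDL/T$ in each of the $N\le2T/L$ epochs. Thus
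\[
\E\sum_{t=1}^T\ip{\nabla c_t(\tilde z_t)}{\Delta_t}\le\E\sum_{j=1}^Ng_j(M_j-M_K)+O(H\Ch).
\]

For the quadratic terms, note that $\Delta_t=y^j_t$ in all but the first $2H$ rounds of epoch $j$. The signal $y^j$ is nonzero in at most $4H$ other rounds. Therefore
\[
\sum_{t=1}^T\|\Delta_t\|^2\ge\sum_{j=1}^N\big(Q_j(M_j-M_K)-HD^2\big).
\]

By Lemma~\ref{lem:est}, we may apply Lemma~\ref{lem:base} to each of the three copies, along its own subsequence of epochs. Combining the displays,
\[
\mathcal R(T)=O\Big(\beta r^2mT+\frac{nH\Ch^2}{\alpha r^2}+\frac{nLG^2}\alpha+\frac{\alpha D^2HT}L+H\Ch\Big).
\]
By the choice of $r$, the first two terms are of the order stated in the theorem. By the choice of $L$, the next two are $O(GD\sqrt{nHT}+nHG^2/\alpha)$. This is within the bound, because $G=4\Ch/D$. The last term is at most $\Ch\sqrt{HT}$.

The running time follows from Lemmas~\ref{lem:dict}, \ref{lem:base} and~\ref{lem:design}, since $H\le T$ and $P\le3T$.
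\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The construction lets each input steer many slow coordinates. Costs reward moving these coordinates in an unknown direction, and a slowly varying offset hides the reward. We will see that learning the direction costs the learner at least as much as she gains from it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
k'=\min\{k,\lfloor d/3\rfloor\},\qquad p=\min\Big\{\Big\lfloor\frac d{3k'}\Big\rfloor,\Big\lfloor\frac1{4\gamma}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac d{3p}\Big\rfloor .
\]
These are positive integers, and
\begin{equation}\label{eq:sizes}
k'\ge k/5,\qquad \min\{d,k/\gamma\}/40\le k'p\le d/3,\qquad d/6\le pJ\le d/3 .
\end{equation}
Split time into $J$ phases of nearly equal length. In this proof $j(t)$ denotes the phase of round $t$. For large $c'$, each phase has length between $8/\gamma$ and $2T/J$.

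\emph{The system.} The state consists of two registers $X^{(1)},X^{(2)}\in\R^{k'\times p}$, a context in $\R^{pJ}$, and unused coordinates. Only the first $k'$ inputs, denoted $u'_t$, affect the state. Let $\Pi$ be the cyclic permutation matrix of size $p$. Apart from disturbances,
\[
X^{(l)}_{t+1}=(1-l\gamma)X^{(l)}_t\Pi+u'_te_1\tp\qquad(l=1,2).
\]
All other entries of $A_\star$ and $B_\star$ are zero. Then $\|B_\star\|=\sqrt2$, and $0\in\K$ because $A_\star$ is normal.

Let $f_t=\Pi^{t+1}e_1$, which cycles through the standard basis of $\R^p$. The disturbance $w_t$ has a deterministic part that sets the context at time $t+1\le T$ to $\frac12e_{j(t+1)}\otimes f_{t+1}$. We add to every coordinate an independent uniform sign times $\sigma$. Then $\E[w_tw_t\tp]\succeq\sigma^2I$, and $\|w_t\|\le1$ for small $c$.

Pass to a rotating frame by setting $a^{(l)}_t=X_t^{(l)}\Pi^{-t}$. Write $a_t=(a_t^{(1)},a_t^{(2)})$ and $s_t=a_t^{(1)}-a_t^{(2)}$. Apart from the random signs, $a^{(l)}_{t+1}=(1-l\gamma)a^{(l)}_t+u_t'f_t\tp$. The input cancels in $\delta_t:=s_t-(1-\gamma)s_{t-1}$, which equals $\gamma a_{t-1}^{(2)}$ up to entries of size at most $2\sigma$. So, for any inputs,
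\begin{equation}\label{eq:slow}
\|\delta_t\|^2\le2\gamma^2\|a_{t-1}\|^2+8\sigma^2k'p\qquad(t\ge2).
\end{equation}
Norms and inner products of registers are entrywise Euclidean.

\emph{The costs.} Draw $\Theta_1,\dots,\Theta_J$ independently and uniformly from $\{\pm1\}^{k'\times p}$. Let
\[
c_t(z_t)=\tfrac12\|z_t\|^2-\mu\ip{\Theta_{j(t)}}{s_t}+b_t,\qquad
\mu^2=\frac{\varsigma}{56}\sqrt{\frac J{\gamma T}},\qquad
\varsigma=\frac{D^2}{4\sqrt{2\log(2\cdot10^6T)}} .
\]
The offsets $b_t$ are independent across phases and of everything else. Within a phase they form a stationary centered Gaussian autoregression with coefficient $1-\gamma$ and variance $\varsigma^2$. Its innovations have variance at least $\gamma\varsigma^2$.

The event $\mathcal E=\{\max_t|b_t|\le D^2/4\}$ has probability at least $1-10^{-6}$. For large $c'$ we have $\mu\sqrt{k'p}\le D/6$, so on $\mathcal E$ the costs satisfy the assumptions with $\Ch=D^2$. No policy affects $b_t$ or the state outside the registers. We may therefore compute regret using the reduced cost
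\[
\mathrm{Cost}=\sum_{t=1}^T\Big(\tfrac12\|a_t\|^2+\tfrac12\|u_t\|^2-\mu\ip{\Theta_{j(t)}}{s_t}\Big).
\]
Put $U=\mu^2k'pT$. By \eqref{eq:sizes}, it suffices to prove regret $\Omega(U)$.

\emph{The comparator.} Let $\lambda=\mu\gamma p/72$. Let $K$ set $u_t'$ to $2\lambda(\Theta_1\cdots\Theta_J)$ times the context, and set the other inputs to zero. Since $\gamma D=128$,
\[
\|K\|^4\le16\lambda^4(k'pJ)^2=O\Big(\frac{(pJ)^3(k'p)^2p}{\gamma T}\Big)=O\Big(\frac{d^6}{\gamma T}\Big).
\]
So $\|K\|\le1/3$ for large $c'$. The closed-loop matrix has the form $\big(\begin{smallmatrix}A'&E\\0&0\end{smallmatrix}\big)$, where $\|E\|\le1/2$ and $A'$ is normal with eigenvalue moduli in $[1/2,1-\gamma]$. It is diagonalized by $R=\big(\begin{smallmatrix}R'&-A'^{-1}E\\0&I\end{smallmatrix}\big)$ for a unitary $R'$, and $\|R\|,\|R^{-1}\|\le2$. Hence $K\in\K$.

First take $\sigma=0$, so that $u_t'=\lambda\Theta_{j(t)}f_t$ for $t\ge2$. Each register entry receives an increment of size $\lambda$ once every $p$ rounds. Its magnitude is therefore at most $\lambda/(1-(1-\gamma)^p)\le\mu/36$. Also $\|u_t\|^2\le k'(\mu/72)^2$. The quadratic terms thus total at most $U/1152$.

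For the linear term, the increments from earlier phases have mean zero against $\Theta_{j(t)}$. After $h$ increments in the current phase,
\[
\E\ip{\Theta_{j(t)}}{s_t}=\lambda k'\sum_{i<h}\big((1-\gamma)^i-(1-2\gamma)^i\big).
\]
This is nonnegative, and it is at least $\lambda k'/(4\gamma)$ when $h\ge2/\gamma$. The latter holds in at least half of the rounds, so the linear terms total at most $-U/576$ in expectation.

The random signs add a centered, independent vector to $z^K_t$, with second moment at most $2\kappa^6\sigma^2d/\gamma$. For general $\sigma$ we conclude that
\begin{equation}\label{eq:comp}
\E\,\mathrm{Cost}(K)\le-U/1152+64\sigma^2dT/\gamma .
\end{equation}

\emph{Stopping the learner.} Let $Z_h=\sum_{t\le h}\|a_t\|^2$ along the learner's trajectory. Let $\tau$ be the largest $h\le T$ with $Z_h\le128U$, and define
\[
\mathrm{Gain}=\mu\sum_{t\le\tau}\ip{\Theta_{j(t)}}{s_t},\qquad \mathrm{Cost}'=Z_\tau/8-\mathrm{Gain}.
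\]
By Cauchy--Schwarz, $|\mu\sum_{t\le h}\ip{\Theta_{j(t)}}{s_t}|\le\sqrt{2UZ_h}$ for every $h$. Hence $\mathrm{Cost}'\le32U$. Moreover $\mathrm{Cost}\ge\mathrm{Cost}'$. This is clear if $\tau=T$, and otherwise $\mathrm{Cost}\ge\frac38Z_T\ge48U$.

\emph{The learner's information.} Condition for now on the learner's random seed and on the disturbances. Her observations amount to $o_t=b_t-\mu\ip{\Theta_{j(t)}}{s_t}$. Both $s_t$ and the event $\{t\le\tau\}$ are determined by $o_1,\dots,o_{t-1}$. Let $\mathbf P_\Theta$ be the law of $(o_t)_{t\le\tau}$.

Given the past, $o_t$ is Gaussian. In the first round $t_j$ of phase $j$, its mean is $-\mu\ip{\Theta_j}{s_t}$ and its variance is $\varsigma^2$. In later rounds of the phase, its mean is $(1-\gamma)o_{t-1}-\mu\ip{\Theta_j}{\delta_t}$ and its variance is at least $\gamma\varsigma^2$. Let $\mathrm{KL}_{j,i}$ be the divergence from $\mathbf P_\Theta$ to the law obtained by flipping entry $i$ of $\Theta_j$. The chain rule gives
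\[
\sum_{j,i}\mathrm{KL}_{j,i}\le\frac{2\mu^2}{\varsigma^2}\,\E_\Theta\Big[\sum_{j:\,t_j\le\tau}\|s_{t_j}\|^2+\frac1\gamma\sum_{t=2}^\tau\|\delta_t\|^2\Big].
\]
Since $s_1=0$, Cauchy--Schwarz gives $\|s_t\|^2\le\frac1\gamma\sum_{h=2}^t(1-\gamma)^{t-h}\|\delta_h\|^2$. The times $t_j$ are at least $1/\gamma$ apart, so the first sum in the bracket is at most $\frac2\gamma\sum_{t=2}^\tau\|\delta_t\|^2$. Now apply \eqref{eq:slow} and average over all the randomness:
\begin{equation}\label{eq:kl}
\E\sum_{j,i}\mathrm{KL}_{j,i}\le\frac{12\gamma\mu^2}{\varsigma^2}\,(\E Z_\tau+Z_*),\qquad Z_*=\frac{4\sigma^2k'pT}{\gamma^2}.
\end{equation}

Let $S_{j,i}$ be the sum of entry $i$ of $s_t$ over the rounds $t\le\tau$ of phase $j$. Then $\mathrm{Gain}=\mu\sum_{j,i}\Theta_{j,i}S_{j,i}$ and $\sum_{j,i}S_{j,i}^2\le4TZ_\tau/J$. For any two laws and any bounded statistic $S$, Cauchy--Schwarz and the bound $\int(\sqrt{d\mathbf P}-\sqrt{d\mathbf P'})^2\le\mathrm{KL}(\mathbf P\|\mathbf P')$ give
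\[
|\E_{\mathbf P}S-\E_{\mathbf P'}S|\le\sqrt{2(\E_{\mathbf P}S^2+\E_{\mathbf P'}S^2)\,\mathrm{KL}(\mathbf P\|\mathbf P')} .
\]
Pairing each $\Theta$ with its flip, we obtain $\E[\Theta_{j,i}S_{j,i}]\le(\E S_{j,i}^2\cdot\E\,\mathrm{KL}_{j,i})^{1/2}$. Summing and using \eqref{eq:kl},
\[
\E\,\mathrm{Gain}\le\frac{7\mu^2}\varsigma\sqrt{\frac{\gamma T}J}\,(\E Z_\tau+Z_*)=\frac18(\E Z_\tau+Z_*).
\]
Thus $\E\,\mathrm{Cost}'\ge-Z_*/8$.

\emph{Conclusion.} The learner satisfies $\E[\mathrm{Cost}\cdot\mathbf 1_{\mathcal E}]\ge-Z_*/8-32\cdot10^{-6}U$. The event $\mathcal E$ is independent of $\mathrm{Cost}(K)$. Since $\mu^2\gamma^2=\Omega((\gamma T\log T)^{-1/2})$, a small enough $c$ makes both $Z_*/8$ and $64\sigma^2dT/\gamma$ at most $10^{-5}U$. Together with \eqref{eq:comp}, this gives
\[
\E\big[(\mathrm{Cost}-\mathrm{Cost}(K))\mathbf 1_{\mathcal E}\big]\ge U/2000 .
\]
So some fixed $\Theta$ and some fixed offsets in $\mathcal E$ force regret at least $U/2000$.
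\end{proof}

\appendix

\section{Base Algorithm Proofs}\label{app:base}

\paragraph{The algorithm.}
Let $\eta=\alpha/(8\nu)$. For an expert $a$ and $V\in\mathcal V_a$, define
\begin{align*}
\ell_{j,a}(V)&=\eta\,\hat g_j(V-M_j|_{I_a})+2\eta^2\nu\,Q_j(V-M_j|_{I_a}),\\
F_{j,a}(V)&=|V|^2+\sum_{i<j}\ell_{i,a}(V)+\tfrac12\log\det A_{j,a}.
\end{align*}
Here $A_{j,a}$ is the matrix of the form $|\cdot|^2+2\eta^2\nu\sum_{i<j}Q_i$ on the direction space of $\mathcal V_a$, in a basis orthonormal for $|\cdot|$. An empty determinant equals $1$.

Let $\mathcal Y$ be the set of triples $y=((\pi_a),(V_a),M)$ with $\pi_a\ge0$, $V_a\in\mathcal V_a$, $\|V_a\|_\infty\le2$, $M\in\M$, and
\[
\sum_{a:\,\omega\in I_a}\pi_a=1\quad\text{for all }\omega\in\Omega,\qquad
\Big\|\sum_a\pi_aV_a-M\Big\|_\infty\le\frac1T .
\]
In step $j$ the algorithm finds a minimizer $y_j=((\pi_{j,a}),(V_{j,a}),M_j)$ over $\mathcal Y$ of
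\[
\Psi_j(y)=\sum_a\pi_a\big(\log(|\D|\pi_a)-1+F_{j,a}(V_a)\big),
\]
and outputs $M_j$. In the variables $(\pi_a,\pi_aV_a,M)$, the set $\mathcal Y$ is convex and compact. In the same variables $\Psi_j$ is continuous and convex, being a sum of negative entropies and perspectives of convex quadratics.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $\E_j=\E[\,\cdot\mid\F_j]$. Conditions (a) and (b) give
\begin{equation}\label{eq:small}
(\eta g_j(V))^2\le\eta^2\nu Q_j(V)\le\|V\|_\infty^2/256 .
\end{equation}
We show that $\Psi_j(y_j)$ almost never decreases in expectation, and then evaluate the final potential at the comparator.

\emph{One step.} Suppose $\pi_{j,a}=0$ while some feasible point has $\pi_a>0$. Then $\Psi_j$ has derivative $-\infty$ at $y_j$ toward that point, which is impossible. So we may ignore experts with $\pi_{j,a}=0$. First-order optimality bounds $\Psi_j(y)-\Psi_j(y_j)$ from below by the Bregman divergence. That is, for $y\in\mathcal Y$,
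\[
\Psi_j(y)-\Psi_j(y_j)\ge\sum_a\Big(\pi_a\log\frac{\pi_a}{\pi_{j,a}}-\pi_a+\pi_{j,a}+\pi_a\|V_a-V_{j,a}\|^2_{A_{j,a}}\Big).
\]
Add $\Psi_{j+1}(y)-\Psi_j(y)$ to both sides. Minimizing the right side over all $V_a\in\mathcal V_a$ and all $\pi_a\ge0$ gives
\begin{equation}\label{eq:step}
\Psi_{j+1}(y_{j+1})-\Psi_j(y_j)\ge\sum_a\pi_{j,a}(1-e^{-\phi_a}),
\end{equation}
where
\[
\phi_a=\min_{V\in\mathcal V_a}\Big\{\|V-V_{j,a}\|^2_{A_{j,a}}+\ell_{j,a}(V)\Big\}+\frac12\log\frac{\det A_{j+1,a}}{\det A_{j,a}} .
\]
The function in braces has quadratic part $A_{j+1,a}$. Evaluating a Gaussian integral shows that $e^{-\phi_a}=\E_Ve^{-\ell_{j,a}(V)}$, where $V$ is Gaussian on $\mathcal V_a$ with mean $V_{j,a}$ and covariance $\frac12A_{j,a}^{-1}$. This law is $\F_j$-measurable. By (b) and the first inequality of \eqref{eq:small},
\[
\E_je^{-\phi_a}\le\E_Ve^{-X-X^2},\qquad X=\eta g_j(V-M_j|_{I_a}).
\]
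The variable $X$ is Gaussian. Its mean $\bar X=\eta g_j(V_{j,a}-M_j|_{I_a})$ satisfies $|\bar X|\le3/16$ by \eqref{eq:small}. With $\lambda=1/(1+2\operatorname{Var}X)\in(0,1]$,
\[
\E_Ve^{-X-X^2}=e^{1/4}\sqrt\lambda\,e^{-\lambda(\bar X+1/2)^2}\le e^{-\bar X-\bar X^2}\le1-\bar X .
\]
The first inequality holds because $(\bar X+1/2)^2\le1/2$, so the expression is increasing in $\lambda$ on $(0,1]$. Substitute this into \eqref{eq:step} and use $\sum_a\pi_{j,a}M_j|_{I_a}=M_j$:
\[
\E_j\Psi_{j+1}(y_{j+1})-\Psi_j(y_j)\ge\eta\,g_j\Big(\sum_a\pi_{j,a}V_{j,a}-M_j\Big)\ge-\frac1{16T}.
\]
Each term of $\Psi_1$ is at least $-1/|\D|$. Hence the minimum of the final potential has expectation at least $-17/16$.

\emph{The comparator.} Take the experts and filters $V_a$ that Definition~\ref{def:dict} provides for $K$, and let $\tilde M=\sum_aV_a$. Then $\|V_a\|_\infty\le\|\tilde M\|_\infty\le2$. Giving these experts weight $1$, the others weight $0$, and setting $M=M_K$ defines a point of $\mathcal Y$.

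The bands are disjoint, so $\sum_a|V_a|^2=|\tilde M|^2\le4$, and by (a) the losses $\ell_{j,a}(V_a)$ add up to $\eta\hat g_j(\tilde M-M_j)+2\eta^2\nu Q_j(\tilde M-M_j)$. By \eqref{eq:small}, every $A_{j,a}$ has eigenvalues at most $1+TPd$. Evaluating the final potential at this point and using $2\eta\nu=\alpha/4$,
\[
\eta\,\E\sum_j\Big(g_j(M_j-\tilde M)-\frac\alpha4Q_j(M_j-\tilde M)\Big)\le s\log|\D|+sq\log(1+TPd)+4+\frac{17}{16}.
\]
It remains to replace $\tilde M$ by $M_K$. We have $Q_j(M_j-\tilde M)\le2Q_j(M_j-M_K)+2Q_j(M_K-\tilde M)$. By \eqref{eq:small}, the additional terms satisfy
\[
\eta|g_j(\tilde M-M_K)|+\frac{\eta\alpha}2Q_j(\tilde M-M_K)\le\frac1{16T}+\frac1{64T^2}.
\]
Summed over at most $T$ steps, they leave the right side at most $n$. Dividing by $\eta$ completes the proof.
\end{proof}

\section{Dictionary Proofs}\label{app:dict}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
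(i) For $K\in\K$ and $|\omega|=1$ we have $\widehat\Xi_K(\omega)=\binom I{-K}(\omega I-A_K)^{-1}$ and $\|(\omega I-A_K)^{-1}\|\le\kappa^2/\gamma$. By the resolvent identity, for $K,K'\in\K$,
\[
\|\widehat\Xi_K(\omega)-\widehat\Xi_{K'}(\omega)\|\le3\kappa^5\kappa_B\gamma^{-2}\|K-K'\| .
\]
Take a maximal $h$-separated subset of $\K$ in operator norm, with $h=\gamma^2/(3\kappa^5\kappa_BT)$. It has at most $(1+2\kappa/h)^{dk}$ elements. For each element $K'$, create an expert with band $\Omega$ and space $\{M_{K'}\}$. If $\|K-K'\|\le h$, then Lemma~\ref{lem:trunc} gives $\|M_K-M_{K'}\|_\infty\le(1/T+2\varepsilon)/\rho\le1/T$. So we can take $s=1$ and $q=0$, and the complexity is $O(dk\iota)$.

(ii) For $0\le l\le\log_2P$, divide $\Omega$ into $2^l$ arcs of consecutive points, each starting at a $2^l$-th root of unity. These $2P-1$ arcs form a binary tree. Let $p=\lceil\log_2(6\kappa^6\kappa_BT/\gamma^2)\rceil$. For each arc $I$, create an expert whose filters have transforms that vanish off $I$ and agree on $I$ with a matrix polynomial in $\omega$ of degree less than $p$. Then $q=2dkp=O(dk\iota)$.

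Fix $K\in\K$, so that
\[
\widehat M_{K,\infty}(\omega)=(K_0-K)R(\omega I-\Lambda)^{-1}R^{-1}.
\]
Every point of a level-$l$ arc $I$ is within $h_l=2\pi2^{-l}$ of the first point $\omega_I$ of that arc. Starting at the root, split an arc whenever it has more than one point and some eigenvalue $\lambda$ of $A_K$ satisfies $|\lambda-\omega_I|<2h_l$. For a fixed $\lambda$ and level $l$, any two such points $\omega_I$ are at angle less than $2\pi h_l$. The points are spaced at angle $h_l$, so there are at most $13$ of them. The resulting partition therefore has at most $s=1+13d\log_2P$ arcs.

On an arc with one point, a constant polynomial matches $\widehat M_{K,\infty}$ exactly. On any other arc of the partition, $\theta=(\omega_I-\omega)/(\omega_I-\lambda)$ satisfies $|\theta|\le1/2$ for every eigenvalue $\lambda$. Hence
\[
\Big|\frac1{\omega-\lambda}-\frac1{\omega_I-\lambda}\sum_{i<p}\theta^i\Big|=\frac{|\theta|^p}{|\omega-\lambda|}\le\frac{2^{-p}}\gamma .
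\]
This gives a matrix polynomial within $2\kappa^32^{-p}/\gamma$ of $\widehat M_{K,\infty}$ on the arc. After multiplication by $\widehat\Phi$, the error is at most $1/T$ by Lemma~\ref{lem:trunc} and the choice of $p$. Passing from $M_{K,\infty}$ to $M_K$ adds at most $\varepsilon$. Dividing by $\rho\ge3$ gives the required accuracy. The complexity is $O(d\iota\cdot dk\iota\cdot\iota)$.
\end{proof}

\section{Truncation Proofs}\label{app:trunc}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\theta=(1-\gamma)^{H-1}$. The choice of $H$ gives $\theta\le\gamma^2\varepsilon/(9\kappa^6\kappa_B)$. Summing the bound $\|A_K^i\|\le\kappa^2(1-\gamma)^i$,
\begin{align*}
\|\Phi_\infty\|_1&\le3\kappa^3\kappa_B/\gamma,&\|\Phi_\infty-\Phi\|_1&\le\sqrt2\kappa^3\kappa_B\theta/\gamma,\\
\|M_K\|_1&\le2\kappa^3/\gamma,&\|M_{K,\infty}-M_K\|_1&\le2\kappa^3\theta/\gamma .
\end{align*}
The bounds on the first two quantities follow. For the third, write
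\[
\Phi_\infty*M_{K,\infty}-\Phi*M_K=\Phi_\infty*(M_{K,\infty}-M_K)+(\Phi_\infty-\Phi)*M_K .
\]
Its norm is at most $(6+2\sqrt2)\kappa^6\kappa_B\theta/\gamma^2\le\varepsilon$. Finally, $\|\Phi*M_K\|_1\le2\sqrt2\kappa^3/\gamma+\varepsilon\le\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Use the same $\xi$ and $\upsilon$ in both runs, and let $Y=1+\max_{t\le T}r\|\zeta_t\|/D$. Since $\E\|\zeta_t\|^4\le3m^2$ and $r^2m\le D^2$, we have $\E Y^4=O(T)$.

For any choice of policies in $\M$, both $\|(\Phi*v)_t\|$ and $\|z^{K_0}_t+(\Phi*v)_t\|$ are at most $DY$, as in \eqref{eq:nominal}. By \eqref{eq:inv} and Lemma~\ref{lem:trunc},
\[
\|((\Phi_\infty-\Phi)*v)_t\|\le\varepsilon DY .
\]
So both runs stay in the ball of radius $2DY$. On this ball the costs are Lipschitz with constant $G+2\beta DY\le3TGY$.

Until the values $\hat c_t$ first disagree, the two runs use the same $v$. Their costs then differ by at most $12T\varepsilon\Ch Y^2$ per round. Given $\xi$, the first disagreement therefore occurs in any particular round with probability at most $6T\varepsilon Y^2$. After a disagreement, the costs differ by at most $48T\Ch Y^2$ per round. The expected total difference is thus $O(T^4\varepsilon\Ch\,\E Y^4)=O(\Ch)$.
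\end{proof}

\end{document}
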